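\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{Assumption}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Optimal Weights Can Make Covariance-Intersection-based Distributed Kalman Filtering Chaotic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under an observability condition, covariance-intersection (CI)-based distributed Kalman filtering converges to a unique periodic steady state when the model and the fusion weights are periodic. This paper asks whether convergence survives when the weights are instead chosen to minimize the trace or the determinant of the fused covariance. For scalar plants it does. For every time-invariant plant of dimension at least two, with $A$ invertible, $Q>0$ and $Q^{-1}A$ not skew-symmetric, it fails for suitable sensors under either criterion. First, two nodes joined by one link can be chaotic. For an open set of sensor noise covariances, and almost every initial covariance in an open set, neither the weight nor the fused covariance approaches a periodic sequence of any period. The number of distinguishable trajectories grows exponentially with time. Second, connected undirected networks can have exponentially many stable steady states, or a stable cycle whose period is exponential in the number of nodes. For each such plant with rational entries, deciding convergence is PSPACE-hard.
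\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, Kalman filtering, covariance intersection (CI), optimal weights, chaos.
\end{IEEEkeywords}

\section{Introduction}
The nodes of a sensor network usually do not know how their estimation errors are correlated. The covariance intersection (CI) rule \cite{Julier} avoids the need for this knowledge by taking a convex combination of information matrices. Every choice of weights gives a consistent estimate, and the classical prescription is to choose the weights that minimize the trace or the determinant of the fused covariance \cite{Julier,Chen}. Running a Kalman filter at each node and applying CI after each measurement gives CI-based distributed Kalman filtering \cite{HuXie,Battistelli}.

The asymptotic theory of this filter is well developed for weights that are fixed in advance. Boundedness under collective observability was proved in \cite{Battistelli}. For time-invariant systems and constant primitive weights, \cite{Qian} showed that the covariances converge to the unique solution of a coupled Riccati equation. The work closest to ours is that of Hu, Chen, Sun and Yu \cite{Source}. They assumed that the plant, the sensors, the graph and the weights share a period $T$, and that each node is observable with the help of the nodes that reach it. They proved convergence to a $T$-periodic limit that does not depend on the initial condition, and concluded that each node can run the filter from a table of $T$ stored parameter sets. Other fixed-gain designs are studied in \cite{Rego}. Weights optimized online appear in \cite{HuXie,Wang,He}, where the analysis concerns consistency and stability of the estimation error. Two points remain unclear. 1) Optimized weights are outputs of the filter, so their periodicity cannot be assumed. To our knowledge, it has not been asked whether they inherit the period of the model, or acquire any period at all. 2) If a steady state is reached, it is not known whether it is independent of the initial condition.

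The contributions are the following. Each holds for both the trace and the determinant criterion.
\begin{itemize}
\item For scalar periodic plants, with self-loops and the observability condition of \cite{Source}, the filter with optimal weights converges exponentially to a unique periodic limit.
\item Fix any time-invariant plant of dimension $n\geq2$ with $A$ invertible, $Q>0$ and $Q^{-1}A$ not skew-symmetric. For an open set of sensors, a two-node network is chaotic on an open set of initial covariances. From almost all of these initial covariances, no periodic table of any length reproduces the filter asymptotically.
\item For the same plants, connected undirected networks with $N$ nodes can have $2^{N-2}$ stable steady states, or a stable cycle of period $2^{\Omega(N)}$. For rational plants, deciding convergence is PSPACE-hard.
\end{itemize}

\textbf{Notations:} $\mathbb{S}$ is the space of real symmetric $n\times n$ matrices, equipped with the Loewner order and Lebesgue measure. $\|\cdot\|$ is the Euclidean or spectral norm, and $\oplus$ is the direct sum. The zeroth power of any square matrix is $I$. We write $s^+\triangleq\max\{s,0\}$, $f^j$ for the $j$th iterate of a map $f$, and $\mathrm{D}f(X)[\Delta]$ for its derivative at $X$ in the direction $\Delta$. An equilibrium or periodic orbit is called stable if it is locally exponentially stable.

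\section{Problem Formulation}
\subsection{System description}
The plant and the sensors are
\begin{align}
x(k)&=A(k-1)x(k-1)+w(k-1),\\
z_i(k)&=C_i(k)x(k)+v_i(k),\quad i=1,\dots,N,
\end{align}
where $x(k)\in\mathbb{R}^n$. The noises are white and Gaussian, with covariances $Q(k)>0$ and $R_i(k)>0$. They are independent of each other, of $x(0)$ and of the initial estimates. At time $k$, node $i$ receives messages from the nodes in $\mathbb{I}_i(k)$. A node always has access to its own estimate, so $i\in\mathbb{I}_i(k)$. Define
\begin{equation}
S_i(k)\triangleq C_i(k)^\T R_i(k)^{-1}C_i(k),\qquad
\cH_k(X)\triangleq\big(A(k)X^{-1}A(k)^\T+Q(k)\big)^{-1}.
\end{equation}
The index $k$ is dropped from time-invariant data. We shall use
\begin{equation}\label{eq:dH}
0<\cH(X)\leq Q^{-1},\qquad
\mathrm{D}\cH(X)[\Delta]=\cH(X)AX^{-1}\Delta X^{-1}A^\T\cH(X).
\end{equation}

\subsection{CI-based distributed Kalman filtering with optimal weights}
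Let $(x_i(k|k),P_i(k|k))$ and $(\hat x_i(k|k),\hat P_i(k|k))$ be the local and the fused estimate pairs of node $i$. Put $Y_i(k)\triangleq P_i(k|k)^{-1}$ and $X_i(k)\triangleq\hat P_i(k|k)^{-1}$.

Step 0 (Initialization). Node $i$ starts from a consistent pair with $\hat P_i(0|0)>0$.

Step 1 (Local Estimation). Node $i$ applies one Kalman prediction and correction to its fused pair, so that
\begin{equation}\label{eq:local}
Y_i(k)=\cH_{k-1}(X_i(k-1))+S_i(k).
\end{equation}

Step 2 (Information Exchange). Node $i$ collects the local pairs of all $j\in\mathbb{I}_i(k)$.

Step 3 (Optimal Fusion). Node $i$ computes
\begin{equation}\label{eq:fuse}
X_i(k)=\sum_{j\in\mathbb{I}_i(k)}\pi_{ji}(k)Y_j(k),\qquad
\hat x_i(k|k)=X_i(k)^{-1}\sum_{j\in\mathbb{I}_i(k)}\pi_{ji}(k)Y_j(k)x_j(k|k).
\end{equation}
The weights are nonnegative, sum to one, and minimize $J_p(X_i(k))$. Here $p\in\{0,1\}$ is fixed, and
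\begin{equation}\label{eq:crit}
J_0(X)\triangleq\log\mathrm{Det}(X^{-1}),\qquad J_1(X)\triangleq\Tr(X^{-1}).
\end{equation}

With $P=X^{-1}$, both criteria satisfy
\begin{equation}\label{eq:dJ}
\mathrm{D}J_p(X)[\Delta]=-\Tr(P^{1+p}\Delta),\qquad
\mathrm{D}^2J_p(X)[\Delta,\Delta']=(1+p)\Tr(P^{1+p}\Delta P\Delta').
\end{equation}
Hence $J_p$ is strictly convex, and $X_i(k)$ is unique even when the weights are not. Thus \eqref{eq:local}--\eqref{eq:crit} define a deterministic recursion for the covariances. By convexity, putting all the weight on node $j$ is the unique optimum whenever
\begin{equation}\label{eq:vertex}
\Tr\big(Y_j^{-1-p}(Y_j-Y_l)\big)>0\quad\text{for all }l\in\mathbb{I}_i\setminus\{j\}.
\end{equation}

\subsection{Problems of interest}
We study two questions about the recursion \eqref{eq:local}--\eqref{eq:crit}.
\begin{itemize}
\item If the model is periodic, or even time-invariant, are the covariances asymptotically periodic?
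\item How many stable limits can there be, how long can their periods be, and can convergence be checked efficiently?
\end{itemize}

\begin{remark}
The paper relates to earlier work as follows. i) The convergence theorems of \cite{Qian,Source} concern prescribed weights and are not contradicted here. The proof in \cite{Source} uses monotonicity in the Loewner order, which optimizing the weights destroys when $n\geq2$. ii) Periodic covariances are known to arise from variance-based triggering \cite{Trimpe} and greedy sensor scheduling \cite{Orihuela}. Those filters switch among finitely many modes, whereas Step 3 solves a convex problem. iii) The mechanism behind Theorem 2 is a border collision leading to robust chaos, a known phenomenon in piecewise smooth maps \cite{Nusse,Banerjee}. Lemma A.1 adapts two standard ideas: invariant cones \cite{Misiurewicz}, and the comparison of expansion with the rate of cutting \cite{Buzzi}. iv) Theorem 3 follows the usual route of simulating circuits in an automata network, as in \cite{Goles}. The use of three clock phases to give direction to symmetric links goes back to parametron logic \cite{Goto}. What is new is the realization of these dynamics by optimal CI fusion, for a given plant.
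\end{remark}

\section{The Scalar Case}
For a scalar plant, an optimal node simply adopts the best estimate that it sees. The resulting map is a contraction in logarithmic coordinates.

\begin{theorem}
Let $n=1$, and let $A(k)$, $Q(k)$, $S_i(k)$ and $\mathbb{I}_i(k)$ have period $T$. Suppose that, in the union of the graphs over one period, each node is reachable from some node $j$ (possibly itself) whose $S_j(k)$ is not identically zero. Then each $\hat P_i(k|k)$ converges exponentially to a positive $T$-periodic sequence that is independent of the initial condition.
\end{theorem}

\begin{IEEEproof}
Both criteria are decreasing, so
\[
X_i(k)=\max_{j\in\mathbb{I}_i(k)}\big(\cH_{k-1}(X_j(k-1))+S_j(k)\big),\qquad
\cH_k(x)=\frac{x}{A(k)^2+Q(k)x}.
\]
Fix $i$ and $k>NT$, and take $j$ as in the hypothesis. Then $S_j(t)>0$ for some $t\in(k-NT,k-(N-1)T]$. A shortest path from $j$ to $i$ has at most $N-1$ edges. Using self-loops to wait, it can be traversed at one edge per period. Therefore $X_i(k)\geq\cH_{k-1}\circ\cdots\circ\cH_t(S_j(t))$. By periodicity, the right side takes finitely many positive values. So $X_i(k)\geq x_l>0$ for all $k>NT$, with $x_l$ independent of the initial condition.

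For $x\geq x_l$ and $S\geq0$,
\[
0\leq\frac{\mathrm{d}\log(\cH_k(x)+S)}{\mathrm{d}\log x}\leq\theta_0\triangleq\max_k\frac{A(k)^2}{A(k)^2+Q(k)x_l}<1.
\]
Taking maxima does not increase the maximum-norm distance. Hence, for any two solutions $X$ and $\tilde X$, the quantity $\max_i|\log X_i(k)-\log\tilde X_i(k)|$ shrinks by at least the factor $\theta_0$ at each step after time $NT+1$. The choice $\tilde X(k)=X(k+T)$ shows that $\log X_i(lT+\vartheta)$ converges geometrically as $l\to\infty$, for each $\vartheta$. An arbitrary choice of $\tilde X$ shows that the limit is unique.
\end{IEEEproof}

\section{The Vector Case}
In this section all data are time-invariant, and the plant satisfies the following condition.

\begin{assumption}
$n\geq2$, $A$ is invertible, and $Q^{-1}A$ is not skew-symmetric.
\end{assumption}

If $Q^{-1}A$ is skew-symmetric, then $A$ is similar to the skew-symmetric matrix $Q^{1/2}(Q^{-1}A)Q^{1/2}$. So the last condition holds whenever $A$ has an eigenvalue off the imaginary axis. Random walks and constant-velocity tracking models are examples. We fix a unit vector $u$ with
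\begin{equation}\label{eq:u}
u^\T Q^{-1}Au\neq0.
\end{equation}
All networks in this section have $C_i=I$. Every node is thus observable on its own, and choosing $R_i>0$ amounts to choosing $S_i>0$.

\subsection{Chaos with two nodes}
Let node 2 be an ordinary Kalman filter, and let node 1 listen to it. The proof of the next theorem has four stages. First, we place the steady state of node 2 exactly where node 1 is on the verge of using it. Second, we make the sensors accurate in all directions except $u$, so that the linearized recursion becomes one-dimensional. Third, we perturb the sensor of node 1 and obtain, after rescaling, a small perturbation of an expanding tent map. Finally, we bound the volume of any set of trajectories that stay close together.

\begin{theorem}
Let Assumption 1 hold and let $p\in\{0,1\}$. Let $N=2$, $\mathbb{I}_1=\{1,2\}$, $\mathbb{I}_2=\{2\}$ and $C_1=C_2=I$. There is a nonempty open set of pairs $(R_1,R_2)$, for each of which there exist a nonempty open set $\mathcal{U}$ of initial conditions $(\hat P_1(0|0),\hat P_2(0|0))$ and constants $d>0$, $\theta>1$ with the following properties. The output $o(k)$ may be taken to be either $\hat P_1(k|k)$ or $\pi_{21}(k)$.
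\begin{itemize}
\item[(a)] For almost every initial condition in $\mathcal{U}$, every periodic sequence $\bar o(k)$, of any period, satisfies
\[
\limsup_{k\to\infty}\|o(k)-\bar o(k)\|\geq d.
\]
\item[(b)] For every nonempty open $\mathcal{U}'\subset\mathcal{U}$ there is $c>0$ such that, for all $k\geq1$, the set $\mathcal{U}'$ contains at least $c\,\theta^k$ initial conditions whose outputs pairwise differ by more than $d$ at some time in $\{1,\dots,k\}$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
\emph{Stage 1.} Put $\alpha\triangleq\|Q^{-1}\|\|A\|$. Fix $r>0$ with $2nr\alpha\leq1$ and $2r\|Q^{-1}\|<1$. For $0\leq\varepsilon\leq r$, define
\[
P_\varepsilon\triangleq ruu^\T+\varepsilon(I-uu^\T),\qquad
K_\varepsilon\triangleq(AP_\varepsilon A^\T+Q)^{-1}A,
\]
so that $\|K_\varepsilon\|\leq\alpha$. By the Sherman--Morrison formula, $K_0u$ is a positive multiple of $Q^{-1}Au$. Then \eqref{eq:u} gives
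\[
\lambda\triangleq(ru^\T K_0u)^2\in(0,1).
\]
Define
\[
q\triangleq P_0^{(1-p)/2}K_0^\T u,\qquad W\triangleq\frac{qq^\T}{\|q\|^2}-\frac{I}{n}.
\]
Here $q\neq0$ because $u^\T q=r^{(1-p)/2}u^\T K_0u$, and $q$ is parallel to $u$ when $p=0$. Moreover, $\Tr(W)=0$ and $I/n^2\leq W^2\leq I$. For $0<\varepsilon\leq r$ and $0<\beta\leq1/2$, set
\[
\bar X\triangleq P_\varepsilon^{-1},\qquad
B\triangleq\beta\varepsilon^pP_\varepsilon^{-(1+p)/2}WP_\varepsilon^{-(1+p)/2}.
\]
Since $\|P_\varepsilon^{1/2}BP_\varepsilon^{1/2}\|\leq\beta$, we have
\begin{equation}\label{eq:large}
\bar X+B\geq\bar X/2\geq I/(2r)>Q^{-1}.
\end{equation}

By \eqref{eq:dJ}, $\mathrm{D}J_p(\bar X)[B]=-\beta\varepsilon^p\Tr(W)=0$ and $\mathrm{D}^2J_p(\bar X)[B,B]>0$. The implicit function theorem therefore gives a smooth solution $\omega(Y_1,Y_2)$ of
\[
\mathrm{D}J_p\big(Y_1+\omega(Y_2-Y_1)\big)[Y_2-Y_1]=0
\]
near $(Y_1,Y_2)=(\bar X,\bar X+B)$, with $\omega=0$ at that point. By convexity, the optimal weight near that point is $\pi_{21}=\omega^+$. The derivative of $\omega$ with respect to $Y_1$ at that point is the functional
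\begin{equation}\label{eq:g}
g_\varepsilon(\Delta)=-\frac{\Tr(P_\varepsilon^{1+p}\Delta)+\mathrm{D}^2J_p(\bar X)[B,\Delta]}{\mathrm{D}^2J_p(\bar X)[B,B]}.
\end{equation}

\emph{Stage 2.} Let $\varepsilon\to0$ with $\beta$ fixed. From \eqref{eq:dJ},
\begin{align*}
\varepsilon^{-p}\mathrm{D}^2J_p(\bar X)[B,B]&=(1+p)\beta^2\Tr\big(W(\varepsilon P_\varepsilon^{-1})^pW\big)\to\beta^2h_0,\\
\mathrm{D}^2J_p(\bar X)[B,\Delta]&=(1+p)\beta\varepsilon^p\Tr\big(P_\varepsilon^{(1+p)/2}WP_\varepsilon^{(1-p)/2}\Delta\big)
\to(1-p)(1-\tfrac1n)\beta r\,u^\T\Delta u,
\end{align*}
where $h_0\triangleq(1+p)\Tr(W(I-uu^\T)^pW)\geq1/n^2$. Substitution in \eqref{eq:g} yields
\begin{equation}\label{eq:lim1}
\varepsilon^pg_\varepsilon(\Delta)\to g(\Delta)\triangleq-\gamma u^\T\Delta u,\qquad
\gamma\triangleq\frac{r^{1+p}\big(1+(1-p)(1-\frac1n)\beta\big)}{\beta^2h_0}>0.
\end{equation}
By \eqref{eq:dH}, the derivative of $\cH$ at $\bar X$ is $\cL_\varepsilon[\Delta]=K_\varepsilon P_\varepsilon\Delta P_\varepsilon K_\varepsilon^\T$. Hence
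\begin{equation}\label{eq:lim2}
\cL_\varepsilon[\Delta]\to g(\Delta)E,\qquad\varepsilon^{-p}\cL_\varepsilon[B]\to G,
\end{equation}
where
\[
E\triangleq-\frac{r^2}{\gamma}K_0uu^\T K_0^\T,\qquad
G\triangleq\beta K_0P_0^{(1-p)/2}WP_0^{(1-p)/2}K_0^\T.
\]
These matrices satisfy $g(E)=\lambda$ and $-g(G)=\gamma\beta(1-\frac1n)\|q\|^2$.

For $\kappa>0$, consider the tent map
\begin{equation}\label{eq:tent}
\tau(\zeta)\triangleq
\begin{cases}1+\lambda\zeta,&\zeta\leq0,\\ 1-\kappa\zeta,&\zeta>0.\end{cases}
\end{equation}
For each $j\geq1$, the number $\tau^j(0)$ is the value of one of finitely many polynomials in $\kappa$, obtained by composing the two branches. Each of these polynomials is at least $1$ at $\kappa=0$, so it has finitely many roots. We can therefore fix $\kappa$ such that
\begin{equation}\label{eq:kappa}
1/\lambda<\kappa<1/\lambda+1/2,\qquad\tau^j(0)\neq0\ \text{ for all }j\geq1.
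\end{equation}
The number $-g(G)$ depends continuously on $\beta$ and tends to infinity as $\beta\to0$. Since $\|q\|^2\leq r^{1-p}\alpha^2$, it is at most $3n^2r^2\alpha^2<1$ at $\beta=1/2$. So we can fix $\beta$ with $-g(G)=\lambda+\kappa$. Put
\[
D\triangleq-uu^\T/\gamma,\qquad\Phi(\zeta)\triangleq D+\zeta E+\zeta^+G.
\]
Then $g\circ\Phi=\tau$. Let $\Lambda$, $\eta$, $d_0$, $\theta$ and the interval $\mathbb{J}$ be given by Lemma A.1 in the Appendix. None of them depends on $\varepsilon$.

\emph{Stage 3.} For a small $\delta>0$, choose the sensors
\begin{equation}\label{eq:sensors}
S_1\triangleq\bar X-\cH(\bar X)+\delta\varepsilon^pD,\qquad S_2\triangleq\bar X+B-\cH(\bar X+B).
\end{equation}
They are positive definite by \eqref{eq:dH} and \eqref{eq:large}. Introduce the variables $y_1$, $y_2$ and $\zeta$ by
\[
Y_1=\bar X+\delta\varepsilon^py_1,\qquad Y_2=\bar X+B+\delta^2y_2,\qquad\zeta=\omega(Y_1,Y_2)/\delta,
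\]
on the domain $\|y_1\|\leq\Lambda+1$, $\|y_2\|\leq1$. For small $\delta$, we have $\|Y_2^{-1}\|\leq3r$ on this domain. The variable $y_2$ evolves independently of $y_1$, and \eqref{eq:dH} gives
\begin{equation}\label{eq:y2}
\|y_2(k+1)\|\leq(3r\alpha)^2\|y_2(k)\|\leq\tfrac{9}{16}\|y_2(k)\|.
\end{equation}
Node 1 uses the weight $\pi_{21}(k)=\delta\zeta(k)^+$. Thus $y_1(k+1)=\Psi(y_1(k),y_2(k),\zeta(k)^+)$, where
\[
\Psi(y_1,y_2,\xi)\triangleq\frac{\cH\big(Y_1+\delta\xi(Y_2-Y_1)\big)+S_1-\bar X}{\delta\varepsilon^p}.
\]
The maps $\omega$ and $\cH$ are smooth. So, for fixed $\varepsilon$ and $\delta\to0$,
\[
\zeta\to\varepsilon^pg_\varepsilon(y_1),\qquad
\Psi\to D+\cL_\varepsilon[y_1]+\xi\varepsilon^{-p}\cL_\varepsilon[B]
\]
in the $C^1$ norm on compact sets. Take first $\varepsilon$ and then $\delta$ small. By \eqref{eq:lim1} and \eqref{eq:lim2}, the functions
\[
f\triangleq\zeta-g(y_1),\qquad\psi\triangleq\Psi-D-g(y_1)E-\xi G
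\]
become arbitrarily small in $C^1$, on the above domain and for $|\xi|\leq\gamma(\Lambda+1)+1$. With $e\triangleq\psi(y_1,y_2,\zeta^+)-fE$, the recursion of node 1 reads exactly
\begin{equation}\label{eq:normal}
\zeta(k)=g(y_1(k))+f(y_1(k),y_2(k)),\qquad y_1(k+1)=\Phi(\zeta(k))+e(y_1(k),y_2(k)).
\end{equation}
Since $\zeta\mapsto\zeta^+$ is $1$-Lipschitz, we can fix $\varepsilon$ and $\delta$ so that $e$ and $f$ are bounded by $\eta/2$ and are $(\eta/2)$-Lipschitz in $y_1$.

Keep these coordinates fixed. A small change of $(S_1,S_2)$ only adds small constants to $e$ and to the update of $y_2$. So, on an open neighborhood of \eqref{eq:sensors}, the bounds on $e$ and $f$ hold with $\eta$, and by \eqref{eq:y2} the ball $\|y_2\|<1$ remains invariant. Fix any sensors in this neighborhood.

\emph{Stage 4.} The set
\[
\mathcal{O}\triangleq\{(y_1,y_2):\|y_1\|<\Lambda+1,\ \|y_2\|<1,\ \zeta\in\mathbb{J}\}
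\]
is open and contains the origin. It is forward invariant by Lemma A.1, applied along each trajectory of $y_2$. Let $\mathcal{U}$ be the set of initial conditions for which $(y_1(1),y_2(1))\in\mathcal{O}$. It is open. It is nonempty, because the fused covariances computed from any point of $\mathcal{O}$ belong to it. Since $A$ is invertible, the map from the initial condition to $(y_1(1),y_2(1))$ is a diffeomorphism onto an open set. We may therefore measure volume in the latter coordinates.

Take two trajectories starting in $\mathcal{U}$, and mark the second by a tilde. The identity $\cH(X)-\cH(\tilde X)=\cH(X)A(\tilde X^{-1}-X^{-1})A^\T\cH(\tilde X)$ and \eqref{eq:normal} give
\[
|\zeta(t+1)-\tilde\zeta(t+1)|\leq\frac{\gamma\alpha^2}{\delta\varepsilon^p}\big\|X_1(t)^{-1}-\tilde X_1(t)^{-1}\big\|+2\eta.
\]
Recall that $4\eta\leq d_0$ and $\pi_{21}=\delta\zeta^+$. Hence there is $d>0$ such that, for either output, $\|o(t)-\tilde o(t)\|\leq4d$ on $[t_0,k]$ implies $|\zeta(t)^+-\tilde\zeta(t)^+|\leq d_0$ on $[t_0+1,k]$. Apply Lemma A.1 on each line parallel to $(D,0)$, and then Fubini's theorem. For an arbitrary sequence $\bar o$ and $1\leq t_0\leq k$, we obtain
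\begin{equation}\label{eq:vol}
\mathrm{vol}\big\{\text{points of }\mathcal{U}:\|o(t)-\bar o(t)\|\leq2d\text{ for }t_0\leq t\leq k\big\}\leq c_2\,2^{t_0}\theta^{-k},
\end{equation}
where $c_2$ is independent of $\bar o$, $t_0$ and $k$.

Suppose that the inequality in (a) fails at some initial condition. Then its output stays, from some time $t_0$ on, within $2d$ of a periodic sequence with rational entries. There are countably many such sequences and times. For each of them, letting $k\to\infty$ in \eqref{eq:vol} gives a null set. This proves (a).

For (b), the outputs are bounded, so there is a finite maximal subset of $\mathcal{U}'$ with the stated separation property. By maximality, the sets in \eqref{eq:vol} with $t_0=1$, centered at the outputs of its members, cover $\mathcal{U}'$. The subset therefore has at least $\mathrm{vol}(\mathcal{U}')\theta^k/(2c_2)$ elements.
\end{IEEEproof}

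\begin{remark}
Property (b) gives sensitive dependence on the initial covariance at every point of $\mathcal{U}$, and positive topological entropy. Together with (a), this is the sense in which we use the word chaotic. By (a), the stored-table implementation of \cite{Source} cannot reproduce this filter to within $d$, however long the table is. Theorem 2 concerns the weight and the covariance computed by the filter. It makes no claim about initial conditions outside $\mathcal{U}$.
\end{remark}

\subsection{Multiple limits, long cycles and complexity}
We now show that large networks can have complicated stable regimes. When the sensors are accurate and nearly identical, each node copies a single neighbor. The ranking of the neighbors depends on one linear functional of their information matrices. The effect of the copied matrix on the next ranking depends on a second, independent functional. This leads to the following model.

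\begin{definition}
A \emph{leader automaton} consists of a graph with self-loops and two integers $b_i$, $c_i$ for each node. Its state is $a(k)\in\{c_1,\dots,c_N\}^N$, and the \emph{score} of node $j$ at time $k$ is $b_j+a_j(k)$. Node $i$ \emph{follows} the node $j\in\mathbb{I}_i$ with the highest score, with ties going to the larger index, and sets $a_i(k+1)=c_j$.
\end{definition}

Lemma A.2 in the Appendix shows that the filter can realize every leader automaton on the same graph. It remains to program the automaton.

\begin{theorem}
Let Assumption 1 hold and let $p\in\{0,1\}$. Consider time-invariant networks with connected undirected graphs and $C_i=I$.
\begin{itemize}
\item[(a)] For every $N\geq3$, there is a network with $N$ nodes whose covariance recursion has at least $2^{N-2}$ stable equilibria.
\item[(b)] For every $m\geq1$, there is a network with $O(m)$ nodes whose covariance recursion has a stable periodic orbit of minimal period at least $2^m$.
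\item[(c)] Let $A$ and $Q$ be fixed and rational. Given the graph and rational matrices $R_i$ and $\hat P_i(0|0)$, it is PSPACE-hard to decide whether all $\hat P_i(k|k)$ converge.
\end{itemize}
In (a) and (b), for initial covariances near one of these orbits, the actual error covariances approach the same orbit.
\end{theorem}

\begin{IEEEproof}
By Lemma A.2, it suffices to prove the corresponding statements for leader automata with bounded $b_i$ and $c_i$. We use the following node types.
\begin{center}
\begin{tabular}{l|c|cccc|ccccc}
 & anchor & $s_1$ & $s_2$ & $s_3$ & $s_4$ & gate & clock & echo & alarm & stop\\ \hline
$b$ & $100$ & $1$ & $3$ & $1$ & $7$ & $-18$ & $-16$ & $6$ & $8$ & $10$\\
$c$ & $0$ & $20$ & $20$ & $-20$ & $-20$ & $0$ & $0$ & $-20$ & $0$ & $0$\\
reference & & & & & & $s_1$ & $s_2$ & $s_3$ & $s_3$ & $s_4$\\
score when on & & & & & & $2$ & $4$ & $6$ & $8$ & $10$
\end{tabular}
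\end{center}
The anchor is adjacent only to the references $s_1,\dots,s_4$. These five nodes start with $a=0$ and always follow the anchor. So the references have the constant scores $1$, $3$, $1$ and $7$.

The other nodes are called units. Each unit is adjacent to the reference listed in its column and to no other reference. A unit is \emph{on} if it has the listed score, and \emph{off} if its score is negative. A gate or clock is on at time $k+1$ exactly when it follows its reference at time $k$. An echo, alarm or stop is on at time $k+1$ exactly when it follows a node with $c=0$. In all other cases the unit is off. No node follows a unit that is off.

For (a), take the star with center $s_3$ whose leaves are the anchor and $N-2$ alarms. An alarm that is on follows itself and stays on. An alarm that is off follows $s_3$ and stays off. This gives $2^{N-2}$ fixed points.

For (b) and (c), let a Boolean circuit compute a map $\varphi:\{0,1\}^m\to\{0,1\}^m$, and let $\mathbf{x}\in\{0,1\}^m$. Represent every signal together with its complement, so that only AND, OR and copy operations are needed. Each of these takes two layers of NOR gates, an inverter being a NOR gate with one input. In polynomial time we thus obtain a circuit with layers $0,\dots,L$, in which each gate is the NOR of some gates of the preceding layer. By adding copy operations, we make $L$ a positive multiple of $3$. We identify layer $L$ with layer $0$. The gate of layer $0$ that holds the first bit is called the flag.

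Create one gate node for each NOR gate, and one undirected edge for each wire. Add three clocks, numbered modulo $3$, each adjacent to an echo of its own. Join every gate of layer $l$ to clocks $l$ and $l+1$. Add an alarm adjacent to the flag. Add a stop adjacent to the alarm, all gates and all clocks. The graph is connected through the anchor. Comparing scores shows that, at time $k+1$:
\begin{itemize}
\item a gate is on if and only if it and all adjacent units were off at time $k$;
\item a clock is on if and only if it, its echo and the stop were off;
\item an echo is on if and only if it was off and its clock was on;
\item the alarm is on if and only if it, the flag or the stop was on;
\item the stop is on if and only if it or the alarm was on.
\end{itemize}

While the stop is off, each pair (clock, echo) cycles through (on, off), (off, on), (off, off). Initialize these pairs so that clock $l$ is on at the times $k\equiv l\pmod 3$. Initially, let the layers $0,3,\dots,L-3$ hold the values that the circuit gives them on input $\mathbf{x}$. Let all other gates, the alarm and the stop be off.

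We claim that, until the alarm turns on, only the layers $l\equiv k\pmod3$ contain gates that are on at time $k$. Suppose this holds at time $k$. The active clock switches off the layers $l\equiv k$ and $l\equiv k-1$. A gate in a layer $l\equiv k+1$ is off, and so are its two clocks and its neighbors in layer $l+1$. Its next value is therefore the NOR of its inputs in layer $l-1$. This proves the claim, and shows that the computation advances one layer per step.

After $L$ steps, the gates are in the initial configuration that belongs to $\varphi(\mathbf{x})$. In between, layer $0$ is either off or holds $\varphi(\mathbf{x})$. Consequently, the flag is on at some time if and only if
\begin{equation}\label{eq:reach}
\text{the first bit of }\varphi^t(\mathbf{x})\text{ equals }1\text{ for some }t\geq0.
\end{equation}

If \eqref{eq:reach} holds, the stop eventually turns on and stays on. The gates, the clocks and the alarm then follow it forever, and the echoes turn off. So the automaton reaches a fixed point. If \eqref{eq:reach} fails, the clocks run forever and no fixed point is reached. Deciding \eqref{eq:reach} is PSPACE-hard: take for $\varphi$ the one-step map on the configurations of a polynomial-space Turing machine, with the first bit marking acceptance. This proves (c).

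For (b), let $\varphi$ add one to an $m$-bit counter modulo $2^m$, and keep an extra first bit equal to $0$. Each carry is a single AND of lower bits. So the layered circuit has constant depth and $O(m)$ gates. The alarm never turns on, and layer $0$ displays each of the $2^m$ counter values infinitely often. The cycle that the automaton enters therefore has length at least $2^m$.
\end{IEEEproof}

\begin{remark}
A positive lower bound $\pi_l$ on the weights is imposed in \cite{Wang,Source}. The conclusions of Theorem 2, and the stable orbits of the covariance recursion in Theorem 3(a),(b), persist for all sufficiently small $\pi_l>0$. In Theorem 2 the weight becomes $\pi_l+(\omega-\pi_l)^+$, and redefining $\zeta=(\omega-\pi_l)/\delta$ changes $f$ and $\psi$ by arbitrarily little in $C^1$. In Lemma A.2 the inequalities \eqref{eq:vertex} are strict on compact cells. The optimum therefore moves to the corresponding vertex of the smaller simplex, and both the inclusion of the cells and the contraction are preserved.
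\end{remark}

\section{Examples}
The proofs above use small parameters. The two examples below show that the oscillations need not be small, and both can be checked by hand. They use the graph of Theorem 2, with $C_1=[0\ \ 1]$ and $C_2=I$.

We first consider a planar random walk:
\[
A=I,\qquad Q=\tfrac1{10}\oplus9,\qquad R_1=\tfrac{20}{21},\qquad R_2=11\oplus\tfrac{10}{9}.
\]
Node 2 has the steady state $Y_2=I$. If $X_1=I$, the next local information matrix of node 1 is $Y_1=\frac{10}{11}\oplus\frac{23}{20}$. Then $\Tr(Y_1^{-1-p}(Y_1-I))$ equals $\frac{7}{230}$ for $p=0$ and $\frac{181}{52900}$ for $p=1$. By \eqref{eq:vertex}, node 1 ignores node 2. One step later, $Y_1=\frac56\oplus(\frac{23}{227}+\frac{21}{20})$ and $\Tr(I-Y_1)=\frac{209}{13620}>0$. Now node 1 copies node 2 and returns to $X_1=I$. Under both criteria, the weight alternates between $0$ and $1$, and $\hat P_1$ alternates between $\frac{11}{10}\oplus\frac{20}{23}$ and $I$. The cycle is stable, because the inequalities are strict, node 2 converges exponentially, and copying erases the past of node 1.

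We next consider the determinant criterion with
\[
A=1\oplus0,\qquad Q=\tfrac1{10}\oplus2,\qquad R_1=\tfrac43,\qquad R_2=11\oplus2.
\]
This $A$ is singular, so Assumption 1 does not hold, but the reduction to one dimension is now exact. Start node 2 at its steady state $Y_2=I$, and start node 1 from a diagonal covariance. Then $Y_1(k)=y(k)\oplus\frac54$ for a scalar $y(k)$. For $y\in[\frac{10}{13},\frac{50}{57}]$, maximizing $(y+\pi(1-y))(\frac54-\frac\pi4)$ over $\pi\in[0,1]$ gives
\[
\pi_{21}=\frac{(5-6y)^+}{2(1-y)},\qquad
y(k+1)=\frac{10\chi}{10+\chi},\qquad\chi=\max\{y(k),\tfrac52-2y(k)\}.
\]
This interval is invariant, and the weight ranges over $[0,\frac56]$ on it. The slope of the map has modulus at least $2/1.1^2$ to the left of $\frac56$, and at least $1/1.1^2$ to the right. Every $y\geq\frac56$ is mapped to at most $\frac{25}{31}<\frac56$. Hence two orbits that stay on common closed sides of $\frac56$ separate by a factor of at least $2/1.1^4>1.36$ every two steps.

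An orbit that approaches a periodic orbit eventually shares its closed sides, and so must eventually coincide with it. For the same reason, a periodic orbit is determined by its sequence of sides. Every point has at most two preimages. So only countably many values $y(1)$ in the interval lead to asymptotically periodic behavior.

\section{Conclusion}
This paper examined CI-based distributed Kalman filtering with trace- or determinant-optimal weights. Periodic convergence to a unique limit holds for scalar plants under the usual observability condition. For every plant satisfying Assumption 1, suitable time-invariant sensors produce chaos with two nodes. In larger undirected networks they produce exponentially many stable steady states or exponentially long stable cycles. Unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time test decides convergence. Periodicity of the weights is therefore an essential hypothesis of the existing convergence theory, and it does not follow from periodicity of the model. Plants with skew-symmetric $Q^{-1}A$ are not covered by our constructions.

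\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{lemma}
Let $0<\lambda<1$, and let $\tau$ and $\kappa$ satisfy \eqref{eq:tent} and \eqref{eq:kappa}. Let $g$ be a linear functional on $\mathbb{S}$, and let $\Phi:\mathbb{R}\to\mathbb{S}$ be Lipschitz with $g\circ\Phi=\tau$. Put $D=\Phi(0)$ and $\mathbb{J}\triangleq(\frac34-\kappa,1+\frac1{8\kappa})$. There exist positive constants $\Lambda$, $\eta$, $d_0$, $c_1$ with $4\eta\leq d_0$, and $\theta>1$, such that the following holds. Consider
\[
\zeta(k)=g(y(k))+f_k(y(k)),\qquad y(k+1)=\Phi(\zeta(k))+e_k(y(k)),\qquad k\geq1,
\]
where all $e_k$ and $f_k$ are bounded by $\eta$ and $\eta$-Lipschitz on $\|y\|\leq\Lambda+1$. Call $y(k)$ admissible if $\|y(k)\|<\Lambda+1$ and $\zeta(k)\in\mathbb{J}$.
\begin{itemize}
\item[(i)] If $y(k)$ is admissible, so is $y(k+1)$.
\item[(ii)] Fix $y_0\in\mathbb{S}$ and $t_0,k\geq1$. Let $\Sigma\subset\mathbb{R}$ be such that $y(1)=y_0+sD$ is admissible for all $s\in\Sigma$. Suppose that any two of the resulting trajectories satisfy $|\zeta(t)^+-\tilde\zeta(t)^+|\leq d_0$ for $t_0\leq t\leq k$. Then $\Sigma$ has outer measure at most $c_12^{t_0}\theta^{-k}$.
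\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $\Lambda\geq1$ bound both the Lipschitz constant of $\Phi$ and the norm of $\Phi$ on $\mathbb{J}$. Since $\lambda\kappa>1$, we can choose $\varrho\in(\frac12,1)$ and an integer $h\geq1$ such that
\[
\mu\triangleq\varrho\sqrt{\lambda\kappa}>1,\qquad\theta\triangleq2^{-1/h}\mu>1.
\]
Let $\rho\triangleq\min_{1\leq j\leq h}|\tau^j(0)|\in(0,1]$, and choose $d_0$ with $\kappa^h(\kappa+1)d_0<\rho/2$. The constant $\eta\leq d_0/4$ is taken small enough for the finitely many requirements below.

\emph{Invariance.} If $y(k)$ is admissible, then $\|y(k+1)\|\leq\Lambda+\eta$ and
\begin{equation}\label{eq:pseudo}
|\zeta(k+1)-\tau(\zeta(k))|\leq\eta'\triangleq(\|g\|+1)\eta.
\end{equation}
By \eqref{eq:kappa}, $\tau$ maps $\mathbb{J}$ into the compact subinterval $[\frac78-\kappa,1]$. It maps the nonpositive part of $\mathbb{J}$ into $[\frac\lambda4,1]$. For small $\eta$ this proves (i). It also shows that $\zeta$ is never nonpositive at two consecutive times.

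\emph{Expansion.} Let $\Delta y$ and $\Delta\zeta$ denote differences between two admissible trajectories. The side of a trajectory at time $t$ records whether $\zeta(t)>0$ or $\zeta(t)\leq0$. Put $\Gamma\triangleq4\Lambda/\lambda$. Suppose that
\begin{equation}\label{eq:cone}
\|\Delta y(t)\|\leq\Gamma|\Delta\zeta(t)|,
\end{equation}
and that both trajectories are on the same side at time $t$. Let $\sigma\in\{\lambda,\kappa\}$ be the modulus of the slope of $\tau$ on that side. For small $\eta$,
\begin{align*}
\|\Delta y(t+1)\|&\leq(\Lambda+\eta\Gamma)|\Delta\zeta(t)|\leq2\Lambda|\Delta\zeta(t)|,\\
|\Delta\zeta(t+1)|&\geq(\sigma-\|g\|\eta\Gamma-2\eta\Lambda)|\Delta\zeta(t)|\geq\varrho\sigma|\Delta\zeta(t)|.
\end{align*}
Since $\varrho\sigma\geq\lambda/2$, the inequality \eqref{eq:cone} holds again at time $t+1$.

Now let $\Delta y(1)=(s-\tilde s)D$. Because $g(D)=1$ and $\|D\|\leq\Lambda$, we have $|\Delta\zeta(1)|\geq|s-\tilde s|/2$ for small $\eta$. So \eqref{eq:cone} holds at $t=1$. Suppose that the sides agree at the times $1,\dots,k$. At most $(k+1)/2$ of these times have $\sigma=\lambda$. Therefore
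\[
\kappa+1\geq|\Delta\zeta(k+1)|\geq\tfrac12\sqrt{\lambda/\kappa}\,\mu^k|s-\tilde s|.
\]
Thus the points of $\Sigma$ with a given sequence of $k$ sides form a set of diameter at most $c_1\mu^{-k}$, where $c_1\triangleq2(\kappa+1)\sqrt{\kappa/\lambda}$.

\emph{Counting.} Call $t\in[t_0,k]$ ambiguous if both sides occur at time $t$ among the trajectories from $\Sigma$. Let $t<k$ be ambiguous. Some trajectory then has $0<\zeta(t)\leq d_0$, and \eqref{eq:pseudo} gives $|\zeta(t+1)-1|\leq\kappa d_0+\eta'$ for it. For small $\eta$ we have $(\kappa+1)d_0+\eta'<1$. The hypothesis at time $t+1$ then shows that every trajectory from $\Sigma$ has $\zeta(t+1)>0$ and $|\zeta(t+1)-1|\leq(\kappa+1)d_0+\eta'$. The map $\tau$ is $\kappa$-Lipschitz and $\tau(0)=1$. By \eqref{eq:pseudo}, for small $\eta$, all these trajectories satisfy
\[
|\zeta(t+j)-\tau^j(0)|\leq\kappa^{j-1}\big((\kappa+1)d_0+j\eta'\big)<\rho,\qquad1\leq j\leq h.
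\]
So none of the times $t+1,\dots,t+h$ is ambiguous. There are thus at most $k/h+1$ ambiguous times, and at most $2^{t_0+k/h}$ sequences of $k$ sides occur in $\Sigma$. Multiplying this number by $c_1\mu^{-k}$ proves (ii).
\end{IEEEproof}

\begin{lemma}
Let Assumption 1 hold and let $p\in\{0,1\}$. Consider a leader automaton with transition map $\mathcal{F}$. There exist $S_i>0$ and pairwise disjoint compact convex cells $\mathcal{C}(a)$, indexed by the states of the automaton, with the following property. On the same graph, one step of the filter maps $(X_1,\dots,X_N)\in\mathcal{C}(a)$ into the interior of $\mathcal{C}(\mathcal{F}(a))$, and is a $\frac12$-contraction on each cell. Moreover:
\begin{itemize}
\item[(i)] Each cycle of $\mathcal{F}$ gives a stable periodic orbit with the same minimal period. This orbit attracts $\mathcal{C}(a)$ for every state $a$ that enters the cycle.
\item[(ii)] For initial conditions in a cell, the difference between $\hat P_i(k|k)$ and the actual error covariance tends to zero.
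\item[(iii)] For fixed rational $A$ and $Q$, the matrices $S_i$ and the centers of the cells are rational and computable in polynomial time.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Replace $(b_i,c_i)$ by $(Nb_i+i,Nc_i)$ and scale the states by $N$. This leaves the dynamics unchanged, and the scores of distinct nodes now differ by at least $1$. Let $M\geq1$ be an integer bound on all $|b_i|$ and $|c_i|$.

Put $F\triangleq Q^{-1}A$. For $Z>0$, define
\[
\ell(\Delta)\triangleq\Tr(Z^{-1-p}\Delta),\qquad\cL[\Delta]\triangleq FZ^{-1}\Delta Z^{-1}F^\T.
\]
The functional $\ell\circ\cL$ is a multiple of $\ell$ exactly when $Z^{(p-1)/2}F^\T Z^{-1-p}FZ^{(p-1)/2}$ is a multiple of $I$. As $Z^{-1}\to uu^\T$, this matrix tends to $F^\T uu^\T F$ if $p=1$, and to $(u^\T Fu)^2uu^\T$ if $p=0$. By \eqref{eq:u}, the limit has rank one. Since $n\geq2$, there is a rational $Z>0$ for which $\ell\circ\cL$ is not a multiple of $\ell$. Fix such a $Z$, and choose $U,V\in\mathbb{S}$ with
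\[
\ell(U)=0,\qquad\ell(\cL[U])=1,\qquad\ell(V)=1.
\]
They can be taken rational when $A$ and $Q$ are rational.

Below, the constants in $O(\cdot)$ depend only on $A$, $Q$, $Z$, $U$ and $V$. Let $\varepsilon\triangleq\varepsilon_0/M^2$, where $\varepsilon_0>0$ is a sufficiently small rational number depending only on the same data. Define $\bar X\triangleq Z/\varepsilon$ and
\begin{align*}
S_i&\triangleq\bar X-\cH(\bar X)+\varepsilon^2c_iU+\varepsilon^4b_iV,\\
\mathcal{C}(a)&\triangleq\big\{(X_1,\dots,X_N):\|X_i-\bar X-\varepsilon^2a_iU\|\leq\varepsilon^3\text{ for all }i\big\}.
\end{align*}
For small $\varepsilon_0$, the matrices $S_i$ are positive definite, the cells are disjoint, and $\|X_i-\bar X\|\leq1$ on every cell. Statement (iii) is clear from these formulas.

For $\|X-\bar X\|\leq1$, we have $X^{-1}=\varepsilon Z^{-1}+O(\varepsilon^2)$ and $\cH(X)=Q^{-1}+O(\varepsilon)$. So \eqref{eq:dH} gives
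\begin{equation}\label{eq:small}
\mathrm{D}\cH(X)=\varepsilon^2\cL+O(\varepsilon^3).
\end{equation}
Starting from $\mathcal{C}(a)$, the next local information matrices are therefore
\begin{equation}\label{eq:Yj}
Y_j=\bar X+\varepsilon^2c_jU+\varepsilon^4\big(b_jV+a_j\cL[U]\big)+O(M\varepsilon^5).
\end{equation}
In particular, $(\varepsilon Y_j)^{-1-p}=Z^{-1-p}+O(M\varepsilon^3)$ and $Y_j-Y_l=O(M\varepsilon^2)$. Hence
\begin{align*}
\Tr\big((\varepsilon Y_j)^{-1-p}(Y_j-Y_l)\big)&=\ell(Y_j-Y_l)+O(M^2\varepsilon^5)\\
&=\varepsilon^4\big((b_j+a_j)-(b_l+a_l)+O(\varepsilon_0)\big).
\end{align*}
If node $i$ follows $j$ in the automaton, this is positive for every other $l\in\mathbb{I}_i$. By \eqref{eq:vertex}, the next value of $X_i$ is exactly $Y_j=\cH(X_j)+S_j$. By \eqref{eq:Yj}, its distance from $\bar X+\varepsilon^2c_jU$ is $O(M\varepsilon^4)$, which is less than $\varepsilon^3$. This proves the inclusion of the cells.

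The index $j$ is constant on $\mathcal{C}(a)$. So \eqref{eq:small} gives the contraction in the norm $\max_i\|X_i\|$. Banach's fixed point theorem, applied around a cycle of $\mathcal{F}$, gives the attracting orbit in (i). Its minimal period equals that of the cycle because the cells are disjoint.

Finally, the new estimate of node $i$ is a plain Kalman update of the previous fused estimate of node $j$. The computed and the actual error covariances therefore obey the same affine recursion. Their difference at node $i$ equals $\Xi\Delta_j\Xi^\T$, where $\Delta_j$ is the previous difference at node $j$ and $\Xi=Y_j^{-1}\cH(X_j)A=O(\varepsilon)$. This proves (ii).
\end{IEEEproof}

\begin{thebibliography}{17}
\bibitem{Julier} S. J. Julier and J. K. Uhlmann, ``A non-divergent estimation algorithm in the presence of unknown correlations,'' in \emph{Proc. American Control Conference}, 1997.
\bibitem{Chen} L. Chen, P. O. Arambel, and R. K. Mehra, ``Estimation under unknown correlation: Covariance intersection revisited,'' \emph{IEEE Trans. Autom. Control}, vol. 47, 2002.
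\bibitem{HuXie} J. Hu, L. Xie, and C. Zhang, ``Diffusion Kalman filtering based on covariance intersection,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
\bibitem{Battistelli} G. Battistelli and L. Chisci, ``Kullback--Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{Qian} J. Qian, P. Duan, Z. Duan, and L. Shi, ``Harmonic-coupled Riccati equation and its applications in distributed filtering,'' arXiv:2211.11247.
\bibitem{Source} Z. Hu, B. Chen, C. Sun, and L. Yu, ``Covariance-intersection-based distributed Kalman filtering: Stability problems revisited,'' arXiv:2504.05681, 2025.
\bibitem{Rego} F. Rego, ``Steady state distributed Kalman filter,'' arXiv:2603.20013, 2026.
\bibitem{Wang} S. Wang and W. Ren, ``On the consistency and confidence of distributed dynamic state estimation in wireless sensor networks,'' arXiv:1508.03351, 2015.
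\bibitem{He} X. He, W. Xue, and H. Fang, ``Consistent distributed state estimation with global observability over sensor network,'' \emph{Automatica}, vol. 92, 2018; arXiv:1711.04993.
\bibitem{Trimpe} S. Trimpe and R. D'Andrea, ``Event-based state estimation with variance-based triggering,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{Orihuela} L. Orihuela, A. Barreiro, F. G\'omez-Estern, and F. R. Rubio, ``Periodicity of Kalman-based scheduled filters,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{Nusse} H. E. Nusse and J. A. Yorke, ``Border-collision bifurcations including `period two to period three' for piecewise smooth systems,'' \emph{Physica D}, vol. 57, 1992.
\bibitem{Banerjee} S. Banerjee, J. A. Yorke, and C. Grebogi, ``Robust chaos,'' \emph{Phys. Rev. Lett.}, vol. 80, 1998.
\bibitem{Misiurewicz} M. Misiurewicz, ``Strange attractors for the Lozi mappings,'' \emph{Ann. New York Acad. Sci.}, vol. 357, 1980.
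\bibitem{Buzzi} J. Buzzi, ``Intrinsic ergodicity of affine maps in $[0,1]^d$,'' \emph{Monatsh. Math.}, vol. 124, 1997.
\bibitem{Goles} E. Goles, P. Montealegre, V. Salo, and I. T\"orm\"a, ``PSPACE-completeness of majority automata networks,'' \emph{Theoret. Comput. Sci.}, vol. 609, 2016.
\bibitem{Goto} E. Goto, ``The parametron, a digital computing element which utilizes parametric oscillation,'' \emph{Proc. IRE}, vol. 47, 1959.
\end{thebibliography}

\end{document}
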